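# Optimal Overestimation Factors for Interval-based Uncertainty Bounds in Learning with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

When missing training entries are known only to lie in intervals, each completion of the data gives its own model. The IPUB method of Hanada, Takada, Sakuma and Takeuchi encloses all these models in a ball and derives prediction intervals from it. We determine how far any polynomial-time method can improve this enclosure, for each of the three losses and two penalties that they list.

Let $\kappa$ bound the condition number of the training problem, let $d$ be the number of features, and assume $\mathrm P\ne\mathrm{NP}$. For ridge regression and $L_2$-penalized logistic regression, the best achievable ratio between the computed radius and the true radius is $\Theta(\kappa)$, whatever the dimension and the number of missing entries. With the elastic net penalty, the ratio $O(\kappa\sqrt d)$ is achievable and $\kappa d^{1/2-\varepsilon}$ is not. For the support vector machine (SVM), no finite ratio is achievable: it is NP-hard to distinguish data on which the IPUB radius is exact from data on which every completion gives the same model.

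## 1 Introduction

This paper is about the precision with which one can certify a linear model trained on incomplete data. Each missing entry is replaced by an interval, and a certificate must cover every model that can be obtained by filling in the intervals.

Hanada et al. [1] introduced the *Interval-based Prediction Uncertainty Bounding* (IPUB) method for this task. Its first step trains one model and uses a duality gap to place a ball around it. Its second step turns the ball into an interval for each test input. In their experiments, these intervals are usually shorter than those of an interval Newton method.

That comparison does not say how far the ball is from the truth, or how much of the difference a more expensive method could remove. We answer both questions in the worst case. Table 1 gives the best ratio between the computed and true radii that is achievable in polynomial time.

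**Table 1.** Best overestimation factors, assuming $\mathrm P\neq\mathrm{NP}$.

| Loss | $L_2$ penalty | Elastic net penalty |
|---|---|---|
| Squared or logistic | $\Theta(\kappa)$ | $O(\kappa\sqrt d)$, but not $\kappa d^{1/2-\varepsilon}$ |
| Hinge | no finite factor | no finite factor |

We also show that IPUB itself is hard to beat. No efficient method can promise to shorten its score interval by one percent whenever that interval is too long by a factor of order $\kappa$. For the SVM, this holds even when the true interval is a single point.

### 1.1 Related works and our contributions

Balls around a trained model were used to bound the effect of data modifications in [2, 3]. After IPUB, Zhu et al. [4] enclosed the possible ridge models in a zonotope. Li [5] certifies ridge retraining regret on interval data, by a search whose complexity bound is exponential in a retained dimension. These works do not bound the ratio of a polynomial-time enclosure to the true radius. Zhen et al. [6] efficiently test whether one SVM model is optimal for all completions when the missing values range over all of $\mathbb R$. We show that this question is coNP-hard for bounded intervals.

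The closest lower bounds come from interval linear algebra, surveyed in [7]. Detecting a singular matrix in an interval matrix is NP-hard [8]. So is enclosing the solutions of an interval linear system with bounded overestimation [9]. For unpenalized least squares, deciding whether the set of possible models is bounded is coNP-hard [10]. Our use of interval coefficients to encode absolute values and signs comes from this literature.

With a strongly convex penalty, the set of models is always bounded, and the question becomes quantitative. Our contribution is to give matching upper and lower bounds in $\kappa$, to find the exponent of $d$ for the elastic net, and to construct hard instances on which the IPUB bound is attained or nearly attained. The upper bounds start from the classical residual estimate for a contraction. The new ingredient there is a constant-factor estimate of the largest gradient over all completions.

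**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $[t]_+=\max\{t,0\}$, $\sigma(t)=1/(1+e^{-t})$, and $\operatorname{soft}_\tau(t)=\operatorname{sign}(t)[|t|-\tau]_+$. Scalar operations and inequalities act entrywise on vectors, and $\circ$ is the entrywise product. The relation $\asymp$ means equality up to positive absolute constant factors.

## 2 Problem Setup and Technical Preliminaries

### 2.1 Problem Setup

An instance consists of an $n\times d$ interval matrix $[\underline X,\overline X]$, labels $y$, and parameters $\lambda>0$ and $\mu\ge0$, all rational. A *completion* is a matrix $X\in[\underline X,\overline X]$. Its model $w(X)$ minimizes

$$P_X(w)=\frac1n\sum_{i=1}^n\ell(y_i,w^\top x_i)+\frac\lambda2\|w\|^2+\mu\|w\|_1 .$$

The penalty is $L_2$ if $\mu=0$ and the elastic net if $\mu>0$. The loss $\ell(y,t)$ is the squared loss $(y-t)^2$, the logistic loss $\log(1+e^{-yt})$, or the hinge loss $[1-yt]_+$, with $y=\pm1$ in the last two cases. We call the first two losses *smooth*.

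Let $X'$ be the midpoint matrix, $R$ the matrix of half-widths, and $w'=w(X')$. Put

$$\mathcal W^*=\{w(X):X\in[\underline X,\overline X]\},\qquad r^*=\max_{w\in\mathcal W^*}\|w-w'\|.$$

A prediction is a monotone function of the score $w^\top x$. The *true score interval* of a test input $x$ is the convex hull of $\{w^\top x:w\in\mathcal W^*\}$. The longest such interval over unit inputs has length between $r^*$ and $2r^*$.

For a smooth loss, the instance also includes a *condition bound* $\kappa$ satisfying

$$1+\frac{\gamma\|X\|^2}{n\lambda}\le\kappa\quad\text{for every completion }X. \tag{1}$$

Here $\gamma=\sup\ell''$ is $2$ for the squared loss and $1/4$ for the logistic loss. The smallest valid $\kappa$ is easy to estimate within a constant factor, since $\max_X\|X\|\le\|X'\|+\|R\|\le2\max_X\|X\|$.

**Definition 1.** A method has *overestimation factor* $C$ if, given an instance and a rational $\delta>0$, it returns in polynomial time a ball containing $\mathcal W^*$ of radius at most $Cr^*+\delta$. All inputs, including $\delta$, are written in binary.

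The tolerance $\delta$ accounts for finite precision. The center is unrestricted, but every valid ball has radius at least $r^*/2$.

The dual objective is

$$D_X(\alpha)=-\frac1n\sum_i\ell^*(y_i,-\alpha_i)-\frac1{2\lambda n^2}\sum_j\big[|(X^\top\alpha)_j|-n\mu\big]_+^2 .$$

A pair $(w,\alpha)$ is optimal exactly when

$$-\alpha_i\in\partial\ell(y_i,w^\top x_i)\ \text{ for all }i,\qquad n\lambda w=\operatorname{soft}_{n\mu}(X^\top\alpha). \tag{2}$$

As in the experiments of [1], we run IPUB at the midpoint. With a dual optimum $\alpha'$ for $X'$, its radius is

$$r_{\rm IPUB}=\sqrt{2\Delta/\lambda},\qquad \Delta=\max_XP_X(w')-\min_XD_X(\alpha').$$

For the hinge loss, $\alpha'$ need not be unique, and we take one that gives the smallest radius. Theorem 1 of [1] states that $r^*\le r_{\rm IPUB}$. The IPUB score interval has endpoints $w'^\top x\pm\|x\|r_{\rm IPUB}$.

### 2.2 Technical Preliminaries for Approximation

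We use four published results.

- **(F1)** [11] For some rational $\theta_0\in(0,1)$, SAT reduces in polynomial time to the following gap problem. The input is a formula on $m$ variables, with three distinct variables in each clause and five occurrences of each variable. Either it is satisfiable, or every assignment violates at least $\theta_0m$ clauses.
- **(F2)** [12] For each $\nu>0$, there is a polynomial-time map from SAT formulas to graphs with the following property. If the graph has $N$ vertices, its independence number is at least $N^{1-\nu}$ when the formula is satisfiable, and at most $N^\nu$ otherwise.
- **(F3)** [13] If $G$ is positive semidefinite, then $\max\{\operatorname{tr}(GZ):Z\succeq0,\ Z_{ii}=1\}$ lies between $1$ and $\pi/2$ times the maximum of $\xi^\top G\xi$ over sign vectors $\xi$.
- **(F4)** [14] A nonnegative monotone submodular function can be maximized under one knapsack constraint within a factor $1-1/e$ in polynomial time.

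## 3 Main Results

This section states the results. All proofs are in Appendix A.

### 3.1 Lower Bounds

Call $\kappa=\kappa(d)$ *admissible* if it is integer-valued, at least $10^4$, bounded by a polynomial in $d$, and computable in time polynomial in $d$. Constant functions are allowed.

**Theorem 1.** *Fix a loss, a penalty type and $\varepsilon\in(0,1)$. For a smooth loss, also fix an admissible condition bound $\kappa$. There is a polynomial-time map from SAT formulas to instances with a unit test input $x$, such that each row has at most one missing entry, $r_{\rm IPUB}>0$, and the following hold.*

1. *If the formula is satisfiable, the true score interval of $x$ contains both points $w'^\top x\pm(1-\varepsilon)r_{\rm IPUB}$. For the hinge loss, moreover, $r^*=r_{\rm IPUB}$.*
2. *If the formula is unsatisfiable, then $r^*\le C_\varepsilon r_{\rm IPUB}/\kappa$ for a smooth loss, and $r^*=0$ for the hinge loss.*

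*The constant $C_\varepsilon$ depends only on $\varepsilon$.*

In the construction, one group of rows pushes the model away from $w'$, and the duality gap measures this push almost exactly. A second group resists the push, unless its missing entries encode a satisfying assignment.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. The following hold for either penalty.*

1. *There is an absolute constant $c>0$ such that, for a smooth loss and any admissible $\kappa$, no method has overestimation factor $c\kappa$.*
2. *For the hinge loss, no method has a finite factor, even one that depends on the instance. Deciding whether $\mathcal W^*$ is a single point is coNP-hard.*
3. *No polynomial-time method can always return a valid score interval and, whenever the bound in Theorem 1(2) holds, return one at most $1-\varepsilon$ times as long as the IPUB interval.*

The elastic net adds a second difficulty, which is to find how many coefficients can be nonzero at once. The next theorem shows that the two difficulties multiply.

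**Theorem 2.** *Fix a smooth loss, an admissible $\kappa$ and $\varepsilon\in(0,1/2)$. Unless $\mathrm P=\mathrm{NP}$, no method for the elastic net penalty has overestimation factor $\kappa d^{1/2-\varepsilon}$. This holds even with at most one missing entry per row.*

### 3.2 Matching Upper Bounds

For a smooth loss, let $S_X=P_X-\mu\|\cdot\|_1$ and define the proximal gradient map

$$T_X(w)=\operatorname{soft}_{\mu/(\kappa\lambda)}\Big(w-\frac{\nabla S_X(w)}{\kappa\lambda}\Big).$$

**Algorithm 1.**

1. Train at the midpoint to obtain a rational approximation $\hat w$ of $w'$.
2. Compute an upper estimate $\hat\Gamma$ of $\Gamma=\max_X\|T_X(\hat w)-\hat w\|$. For the elastic net, maximize each coordinate separately. For the $L_2$ penalty, use (F3) and (F4) as in Appendix A.3.
3. Return the ball with center $\hat w$ and radius $\kappa\hat\Gamma$.

**Theorem 3.** *For either smooth loss, Algorithm 1 has overestimation factor $C\kappa$ with the $L_2$ penalty, where $C$ is an absolute constant. With the elastic net penalty, it has factor $2\kappa\sqrt d$. The pattern of missing entries and the widths of the intervals are arbitrary.*

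For the $L_2$ penalty, step 2 maximizes the norm of a sum of nonconvex sets, one for each row. We show that the width of each set is, up to a constant, a sum of absolute linear forms plus the value of a fractional knapsack problem. Semidefinite programming handles the first part, and submodular maximization handles the second.

## 4 Example

IPUB has no finite overestimation factor even when $\kappa$ is constant. Take the squared loss with $n=d=1$, $y=1$, $\lambda=2$, $\mu=0$, and one entry $x\in[1-t,1+t]$, where $0<t<1$. Then $\kappa=5$ is valid, $w(x)=x/(1+x^2)$ and $w'=1/2$. Hence $r^*\le t^2/2$.

On the other hand, $\Delta\ge P_{1-t}(w')-P_1(w')\ge t/2$, so $r_{\rm IPUB}\ge\sqrt{t/2}$. Algorithm 1 with $\delta=t^2$ returns a radius of order $t^2$.

## 5 Conclusion

For smooth losses, the IPUB ball can be replaced by one whose radius is within $O(\kappa)$ of the truth with the $L_2$ penalty, and within $O(\kappa\sqrt d)$ with the elastic net. Unless $\mathrm P=\mathrm{NP}$, the first factor is optimal up to a constant, the second is optimal up to $d^\varepsilon$, and the SVM admits no factor at all.

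The lower bounds are worst-case statements in growing dimension. The upper bounds concern the radius, and so the least certain unit test input. Algorithm 1 trains only one model, but its remaining work costs more than that of IPUB, and we have not optimized its constant.

## Appendix A: Proofs

### A.1 Lemmas for the lower bounds

We first encode a formula as an interval matrix. We then analyze an auxiliary optimization problem built on this matrix, and finally realize that problem by a training set.

Take a formula as in (F1) and a rational constant $\eta\in(0,1)$. Put

$$h=\lceil\sqrt{m/\eta}\,\rceil,\qquad k=m+1,\qquad \bar b=(h,1,\dots,1)\in\mathbb R^k,\qquad c_0=\eta\theta_0/16.$$

Thus $m\le\eta h^2\le4m$. Write $z=(z_0,v_1,\dots,v_m)$ and $u=z_0/h$. Consider the following linear forms in $z$, each with its own parameter $t$:

- (I) $28(v_j-tu)$ with $t\in[-1,1]$, for each variable $j$;
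- (II) $tv_j-u$ with $t\in[-1,1]$, for each variable $j$;
- (III) $\sum_{j\in C}\pm v_j-tu$ with $t\in[-1,3]$, for each clause $C$, using the signs of its literals.

Pair each form with its negative, which receives an independent parameter. The coefficient vectors $a_i$ are the rows of an interval matrix $\mathcal A$. It has at most $8m$ rows and one interval per row.

**Lemma 1.**

1. *We have $\sum_i\max_{A\in\mathcal A}|a_{ij}|\le68\bar b_j$ for all $j$, and $\|A\|\le60$ for all $A\in\mathcal A$.*
2. *If the formula is satisfiable, there are $A\in\mathcal A$ and $\zeta$ such that $|\zeta|=\bar b$, $A\zeta=0$, and paired rows of $A$ are opposite.*
3. *Otherwise, $\Psi(z):=\sum_i[a_i^\top z]_+\ge c_0\bar b^\top|z|$ for all $A\in\mathcal A$ and all $z$.*

*Proof.* (1) A $v$-column has absolute sum at most $2(28+1+5)=68$. The $z_0$-column has absolute sum at most $68m/h\le68h$. The submatrix of $v$-columns has absolute row sums at most $28$, so its squared norm is at most $28\cdot68$. The $z_0$-column has squared norm at most $1600m/h^2\le1600$. These two squared norms add to less than $60^2$.

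(2) Let $\xi\in\{\pm1\}^m$ satisfy the formula, and put $\zeta=(h,\xi)$. Choose $t=\xi_j$ in (I) and (II). In (III), let $t$ be the sum of the three literal values, which is $-1$, $1$ or $3$.

(3) The pair belonging to a form $f_t$ contributes at least $\min_t|f_t(z)|$ to $\Psi(z)$. We use only these bounds, which are even in $z$, so we may assume $u\ge0$.

Put $\Lambda=\sum_j\big||v_j|-u\big|$. The pairs (I) and (II) for variable $j$ contribute at least $[|v_j|-u]_+$ and $[u-|v_j|]_+$. Hence $\Lambda\le\Psi$.

Assign each variable the sign of $v_j$, breaking ties arbitrarily. For a violated clause $C$, form (III) is at most $-2u+\sum_{j\in C}\big||v_j|-u\big|$ for every $t$. Summing over violated clauses gives $\Psi\ge2\theta_0mu-5\Lambda$, so $mu\le3\Psi/\theta_0$. Finally,

$$\bar b^\top|z|\le(h^2+m)u+\Lambda\le\frac{5mu}{\eta}+\Psi\le\frac{\Psi}{c_0}.\qquad\blacksquare$$

Put $s=\lfloor\sqrt\kappa/100\rfloor$ for a smooth loss and $s=1$ for the hinge loss. Set $\beta=c_0s/4$ and $b=\beta\bar b$. Fix $\tau\ge0$ and a constant $B_0\ge1$. According to the loss, let $\phi(t)$ be $t^2$, $\log(1+e^{t-B})$ with $B\in[0,B_0]$, or $[t]_+$. Define

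$$z(A,g)=\operatorname*{argmin}_z\ \tfrac12\|z\|^2+\tau\|z\|_1-g^\top z+\Phi(z),\qquad\Phi(z)=\sum_i\phi(sa_i^\top z). \tag{3}$$

By strong convexity, $z(A,g)$ is 1-Lipschitz in $g$.

**Lemma 2.**

1. *For $A$ and $\zeta$ as in Lemma 1(2), and $g^\circ=(\tau+b)\circ\operatorname{sign}\zeta$, we have $z(A,\pm g^\circ)=\pm\beta\zeta$.*
2. *Suppose that the formula is unsatisfiable and $|g|\le\tau+2b$. For the hinge loss, $z(A,g)=0$. For a smooth loss, $\|z(A,g)\|\le C\|b\|/\kappa$, where $C$ depends only on $\eta$ and $B_0$.*
3. *For a smooth loss, $\|g\|_\infty\le\tau-68sh$ implies $z(A,g)=0$.*

*Proof.* (1) The function $\Phi$ is convex and even, so it is minimized at $0$, and hence at every point of $\ker A$. The remaining terms of (3) are minimized at $\operatorname{soft}_\tau(\pm g^\circ)=\pm\beta\zeta\in\ker A$.

(2) We have $\phi(t)-\phi(0)\ge[t]_+-K$, with $K=0$ for the hinge loss and $K=B_0+1$ otherwise. Compare the minimizer $z$ with $0$ and apply Lemma 1(3):

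$$0\ge-2\beta\,\bar b^\top|z|+4\beta\,\bar b^\top|z|-8mK.$$

Thus $\bar b^\top|z|\le4mK/\beta$, which settles the hinge loss. For a smooth loss it gives $|u|\le4K/\beta$, since $h^2\ge m$.

We claim that $V=\|v\|_\infty$ is at most $8K/\beta$. Suppose not. Negating $(A,g,z)$ and exchanging paired rows if necessary, we may assume $v_j=V$ for some $j$. We have $V\ge2|u|$ and $t_1:=14sV\ge B_0+2$. Both smooth choices of $\phi$ therefore satisfy

$$\phi'(t_1)\ge\tfrac12,\qquad\phi'(-t_1)\le\tfrac12\phi'(t_1),\qquad|\phi'(t)|\le\phi'(t_1)\ \text{ for }|t|\le t_1.$$

The two rows of type (I) for variable $j$ contribute at least $28s(\phi'(t_1)-\phi'(-t_1))\ge14s\phi'(t_1)$ to $\partial\Phi/\partial v_j$. Twelve other rows involve $v_j$. In each, the coefficient of $v_j$ has absolute value at most $1$, and $|a_i^\top z|\le3V+3|u|\le14V$. Hence

$$\partial\Phi/\partial v_j\ge(14-12)s\phi'(t_1)\ge s.$$

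The derivative of the objective (3) in $v_j$ is then at least $V-2\beta+s>0$, a contradiction.

It follows that $|z|\le(8K/\beta)\bar b$, so $\|z\|\le8K\|b\|/\beta^2$. Since $s^2\ge\kappa/40000$, this is the stated bound.

(3) Lemma 1(1) and $|\phi'(0)|\le1$ give $\|\nabla\Phi(0)\|_\infty\le68sh$. Thus $\|g-\nabla\Phi(0)\|_\infty\le\tau$, which is the optimality condition at $0$. $\blacksquare$

Both reductions use training sets of the following shape. We set $\lambda=1/n$ and $\mu=\tau/n$, so that $nP_X$ is the sum of the losses plus $\frac12\|w\|^2+\tau\|w\|_1$. The parameter is $w=(z,w_*)$. Here $z$ consists of one or more blocks in $\mathbb R^k$, and $w_*$ is one extra coefficient, with basis vector $e_*$.

Let $Q$ be a large integer, and put $W=Q^2$, $\omega=w_*/W$ and $\psi(t)=\ell(1,t)$. We write "poly" for a bound that is polynomial in the formula size and independent of $Q$ and of the completion. We write $o(1)$ for a quantity of norm at most $\mathrm{poly}/Q$. A polynomially large $Q$ thus gives any inverse-polynomial accuracy that we need. In both reductions, $d$, $s$ and $\tau$ are at most poly.

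There are three kinds of rows.

- *Anchor rows* are $2W^2$ copies of $e_*/W$, with label $1$.
- *Constraint rows* have $z$-part $-sa_i$, using a separate copy of $\mathcal A$ for each block. Their label is $0$ for the squared loss and $1$ otherwise.
- *Forcing rows* have label $1$. There are at most $\mathrm{poly}\cdot Q$ of them, and their $z$-parts have norm at most $\mathrm{poly}/Q$.

The $e_*$-entry of each constraint or forcing row has absolute value at most $B_0/W$. In both reductions the midpoint objective is even in $z$, so $w'=(0,w_*')$.

For a smooth loss, let $\omega_0$ solve $\omega_0+2\psi'(\omega_0)=0$. The left side is increasing, negative at $1/2$ and positive at $1$. Hence $\omega_0\in(1/2,1)$.

**Lemma 3.** *For a smooth loss and sufficiently large polynomial $Q$, condition (1) holds. Moreover, the model of every completion satisfies*

$$\|z\|\le\mathrm{poly},\qquad\omega=\omega_0+o(1),\qquad w_*-w_*'=o(1).$$

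*Proof.* The three groups of rows have squared spectral norms at most $2$, $3600s^2+o(1)$ and $o(1)$. Hence $1+\gamma\|X\|^2\le10^4s^2\le\kappa$.

At $w^0=(0,\omega_0W)$, the gradient of the anchor losses cancels that of $\frac12\|w\|^2$. All scores at $w^0$ have absolute value at most $B_0$. Thus $nP_X$ has a subgradient of norm at most poly there, and strong convexity gives $\|w(X)-w^0\|\le\mathrm{poly}$. This proves the first two estimates. It also bounds all loss derivatives at $w(X)$ by poly.

Stationarity in $w_*>0$ now gives

$$\big|w_*+\tau+2W\psi'(w_*/W)\big|\le\mathrm{poly}\cdot Q/W=o(1).$$

The function inside the absolute value is independent of $X$ and has slope at least $1$. Applying the bound to $X$ and to $X'$ gives the last estimate. $\blacksquare$

At the optimum, let $g$ be minus the $z$-gradient of the total forcing loss. For the hinge loss, use the subgradient that appears in the optimality condition. Whenever the constraint losses equal $\phi(sa_i^\top z)$ at the optimal $w_*$, that condition shows that each block of $z$ solves (3) with the corresponding block of $g$.

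### A.2 Proofs of the lower bounds

**Proof of Theorem 1.** Choose $\eta\le\varepsilon/3$ and an integer $B_0$ with $272e^{-B_0/2}\le\eta c_0$. Take $\tau=0$ for the $L_2$ penalty and $\tau=1$ for the elastic net. Use one block, and let the test input be the basis vector of $z_0$.

The $e_*$-entry of each constraint row is $0$ for the squared loss, $B_0/W$ for the logistic loss, and $1/W$ for the hinge loss. For each coordinate $j$ of $z$, add $Q$ forcing rows $te_j$, each with its own missing entry satisfying

$$|t|\le\frac{\tau+b_j}{Q|\psi'(0)|}.$$

*Smooth losses.* The constraint losses have the form in (3), with $B=B_0\omega\in[B_0/2,B_0]$ in the logistic case. Let $t_1,\dots,t_Q$ be the forcing entries in column $j$. By Lemma 3,

$$g_j=-\sum_qt_q\psi'(t_qz_j)=|\psi'(0)|\sum_qt_q+o(1).$$

Thus $|g|\le\tau+2b$ for large $Q$. If the formula is unsatisfiable, Lemmas 2(2) and 3 give $r^*\le C_\varepsilon\|b\|/\kappa$.

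If it is satisfiable, choose $A$ as in Lemma 1(2), and choose the forcing entries so that $g=\pm g^\circ+o(1)$. Then $z=\pm\beta\zeta+o(1)$ by Lemma 2(1) and the Lipschitz property.

*Hinge loss.* Fix any $z$ and consider $nP_X$ as a function of $w_*$. At $w_*=W$, its left derivative is at most $W+\tau-2W<0$, and its right derivative is at least $W+\tau-8m/W>0$. Hence $w_*=W$ for every completion, and the constraint losses are exactly $[sa_i^\top z]_+$.

Hinge subgradients have absolute value at most $1$, so $|g|\le\tau+b$. If the formula is unsatisfiable, Lemma 2(2) gives $r^*=0$.

If it is satisfiable, the forcing losses are affine near $\pm\beta\zeta$ for large $Q$. By Lemma 2(1), both points $(\pm\beta\zeta,W)$ then belong to $\mathcal W^*$. In particular, $r^*\ge\|b\|$.

*The IPUB radius.* The vector $w'$ vanishes on every column with a missing entry. Thus $P_X(w')=P_{X'}(w')=D_{X'}(\alpha')$ for all $X$. On these columns, (2) gives $|(X'^\top\alpha')_j|\le\tau$. Minimizing $D_X(\alpha')$ column by column yields

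$$r_{\rm IPUB}^2=\sum_{j=0}^m\Big[|(X'^\top\alpha')_j|+\sum_i|\alpha_i'|R_{ij}-\tau\Big]_+^2. \tag{4}$$

Every dual optimum has $\alpha_i'=|\psi'(0)|$ on the forcing rows. These rows contribute $\tau+b_j$ to the inner sum, so $r_{\rm IPUB}\ge\|b\|$.

For a smooth loss, paired constraint rows have equal multipliers, so $(X'^\top\alpha')_j=0$ in (4). These multipliers are $0$ for the squared loss and at most $e^{-B_0/2}$ for the logistic loss. By Lemma 1(1), they add at most $68s\bar b_je^{-B_0/2}\le\eta b_j$ to the inner sum.

For the hinge loss, take multipliers $1$ on the forcing rows, $0$ on the constraint rows, and $(W+\tau)/(2W)$ on the anchor rows. They satisfy (2), and (4) gives $r_{\rm IPUB}=\|b\|$. Since $r^*\le r_{\rm IPUB}$, the two radii are equal in the satisfiable case.

For all three losses we have shown

$$\|b\|\le r_{\rm IPUB}\le(1+\eta)\|b\|, \tag{5}$$

which completes part 2. In the satisfiable case, the true score interval contains $\pm(1-\eta)\beta h$ for large $Q$. Since $\|b\|\le\sqrt{1+\eta}\,\beta h$, we have

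$$(1-\eta)\beta h\ge(1-2\eta)\|b\|>(1-\varepsilon)r_{\rm IPUB}. \tag{6}$$

This proves part 1. $\blacksquare$

**Proof of Corollary 1.** The reduction knows $b$. For parts 1 and 2, take $\varepsilon=1/2$ and $\delta<\|b\|/8$. In the satisfiable case, every valid ball has radius at least $r^*/2\ge\|b\|/4$.

In the unsatisfiable case, (5) shows that a method with factor $\kappa/(16C_{1/2})$ returns a radius at most $\|b\|/8+\delta$. For the hinge loss, a method with any finite factor returns a radius at most $\delta$. Either method would decide SAT. For the hinge loss, $\mathcal W^*$ is a single point exactly when the formula is unsatisfiable, which gives coNP-hardness.

For part 3, (6) shows that comparing the returned length with $2(1-2\eta)\|b\|$ would decide SAT. $\blacksquare$

**Proof of Theorem 2.** Apply (F1) and (F2) to the same SAT formula, with $\nu=\varepsilon/3$. A lexicographic power of a graph raises its order and its independence number to the same power. At polynomial cost, we may therefore assume that $k\le N^\nu$ and that $N$ exceeds any given constant.

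Add one vertex adjacent to all others. The independence number, denoted by $\iota$, is unchanged, and all degrees now lie in $[1,N]$.

Use one block $z^p$ for each vertex $p$, so that $d=(N+1)k+1\le3N^{1+\nu}$. Take $\eta=1/2$ and $B_0=1$. Give the constraint rows $e_*$-entry zero, so that $B=0$ in (3). Set $D=68sh+1$ and $\tau=N(D+\beta h)$. Then

$$(1-1/N)(\tau+b_j)\le\tau-D\quad\text{for all }j. \tag{7}$$

Orient the edges arbitrarily. For each edge $pq$ and each coordinate $j$, define

$$f_{pq,j}=(\tau+b_j)\Big(\frac{e_{p,j}}{\deg p}-\frac{e_{q,j}}{\deg q}\Big).$$

Let $Z$ be the set of linear combinations of these vectors with coefficients in $[-1,1]$.

Put $\chi=\psi'(\omega_0)-\psi'(-\omega_0)>0$, and let $\hat\chi$ be a rational number within $1/Q$ of $\chi$. For each $f=f_{pq,j}$, add $Q$ pairs of forcing rows

$$\frac{f}{Q\hat\chi}+\frac tWe_*,\qquad-\frac{f}{Q\hat\chi}+\frac{t'}We_*,\qquad t,t'\in[-1,1].$$

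By Lemma 3, one pair contributes

$$\frac fQ\Big(\frac{\psi'(\omega_0t')-\psi'(\omega_0t)}{\chi}+o(1)\Big)$$

to $g$. The quotient inside the parentheses ranges over exactly $[-1,1]$. Hence $g=\tilde g+o(1)$, where $\tilde g\in Z$ is determined by the forcing entries, and every point of $Z$ occurs.

*Satisfiable case.* Take an independent set of size $\iota$. Its vertices share no edge, so we can arrange $\tilde g^p=g^\circ$ at all of them simultaneously. Complete their constraint rows as in Lemma 1(2). By Lemma 2(1), each of these blocks equals $\beta\zeta+o(1)$. Thus

$$r^*\ge r_{\rm yes}:=\tfrac12N^{(1-\nu)/2}\|b\|.$$

*Unsatisfiable case.* Every $\tilde g\in Z$ satisfies $|\tilde g^p|\le\tau+b$. By Lemma 2(2), every block has norm at most $C\|b\|/\kappa$.

If $\tilde g^p_j>\tau-D$, then by (7) every edge at $p$ contributes positively to this coordinate. No edge contributes positively at both ends. For fixed $j$, such vertices therefore form an independent set. The same holds for the vertices with $\tilde g^p_j<-(\tau-D)$.

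So all but at most $2k\iota$ blocks have $\|\tilde g^p\|_\infty\le\tau-D$. For large $Q$, those blocks vanish by Lemma 2(3). Together with Lemma 3, this gives

$$r^*\le r_{\rm no}:=C'N^\nu\|b\|/\kappa$$

for an absolute constant $C'$.

The ratio $r_{\rm yes}/r_{\rm no}$ equals $\kappa N^{1/2-3\nu/2}/(2C')$, whereas $d^{1/2-\varepsilon}\le2N^{1/2-5\nu/2}$. For large $N$, the ratio exceeds $4\kappa d^{1/2-\varepsilon}$. A method with the stated factor would return a radius at least $r_{\rm yes}/2$ in the first case and at most $r_{\rm yes}/4+\delta$ in the second. With $\delta<r_{\rm yes}/4$, it would decide SAT. $\blacksquare$

### A.3 Proof of the upper bounds

Fix a rational $\hat w$ and a smooth loss. Let $K_i$ be the set of vectors $\ell'(y_i,\hat w^\top x)\,x$, where $x$ ranges over the completions of row $i$. Its width in direction $v$ is

$$\operatorname{wid}_i(v)=\max_{g,g'\in K_i}v^\top(g-g').$$

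**Lemma 4.** *For each row, there are an explicit matrix $Y_i$ with at most $d+2$ rows and explicit numbers $c_i,t_i\ge0$ such that, for all $v$,*

$$\operatorname{wid}_i(v)\asymp\|Y_iv\|_1+c_iH_i(v),$$

*where $H_i(v)=\max\{|v|^\top f:0\le f\le2R_{i\cdot},\ |\hat w|^\top f\le t_i\}$.*

*Proof.* For the logistic loss, replace $x$ by $-y_ix$. Then $K_i$ consists of the vectors $\varphi(\hat w^\top x)x$ with $x$ in a box, where $\varphi=\sigma$ or $\varphi(t)=2(t-y_i)$. Changing the signs of coordinates preserves the form of the claim, so we may assume $\hat w\ge0$.

Let $x^+$ be the upper vertex of the box. Put $\varrho=2R_{i\cdot}$, $a=\hat w^\top x^+$ and $p=\hat w^\top\varrho$. For $0\le f\le\varrho$, define

$$G(f)=\varphi(a-\hat w^\top f)\,v^\top(x^+-f)-\varphi(a)\,v^\top x^+,\qquad\bar G=\max_f|G(f)|.$$

Each $G(f)$ is linear in $v$. Since $G(0)=0$, we have $\bar G\le\operatorname{wid}_i(v)\le2\bar G$.

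For the logistic loss, we use the identity

$$\sigma(a)-\sigma(a-t)=\sigma(a-t)\,\sigma(-a)\,(e^t-1). \tag{8}$$

With $t=\hat w^\top f$, it gives two expressions for $G$:

$$-G(f)=\big(\sigma(a)-\sigma(a-t)\big)v^\top x^++\sigma(a-t)\,v^\top f, \tag{9}$$

$$-G(f)=\sigma(a-t)\big[v^\top f+\sigma(-a)(e^t-1)\,v^\top x^+\big]. \tag{10}$$

*Case 1: $p=0$.* The score is constant on the box, so $\operatorname{wid}_i(v)=|\varphi(a)|\sum_j\varrho_j|v_j|$. Take $c_i=t_i=0$.

*Case 2: squared loss with $p>0$, or logistic loss with $0<p\le1$.* Put

$$\Pi=I-\frac{\varrho\hat w^\top}p,\qquad\bar\varphi=\max_{0\le t\le p}|\varphi(a-t)|,\qquad J(v)=\sum_j\varrho_j|v^\top\Pi e_j|.$$

Note that $J(v)=\max_{|f|\le\varrho}|v^\top\Pi f|$. We prove

$$\bar G\asymp|G(\varrho/2)|+|G(\varrho)|+\bar\varphi J(v), \tag{11}$$

which has the required form with $c_i=t_i=0$.

With $\theta=\hat w^\top f/p\in[0,1]$, we have

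$$G(f)=G(\theta\varrho)-\varphi(a-\theta p)\,v^\top\Pi f.$$

The last term is at most $\bar\varphi J(v)$ in absolute value. To bound the first, note that a convex or concave function $q$ on $[0,1]$ satisfies

$$|q(\theta)|\le3\max\{|q(0)|,|q(1/2)|,|q(1)|\}.$$

Indeed, for convex $q$ we have $2q(1/2)-q(1-\theta)\le q(\theta)\le\max\{q(0),q(1)\}$.

For the squared loss, apply this to the quadratic $\theta\mapsto G(\theta\varrho)$. For the logistic loss, apply it to the bracket in (10) at $f=\theta\varrho$. The factor in front of that bracket varies by at most a factor $e$, because $p\le1$. This proves the upper bound on $\bar G$ in (11).

For the lower bound, it suffices to bound $\bar\varphi J(v)$. If $|f|\le\varrho$, then $|\Pi f|\le2\varrho$ and $\hat w^\top\Pi f=0$. For $\theta\in\{1/4,3/4\}$, both points $\theta\varrho\pm\Pi f/8$ lie in $[0,\varrho]$. Subtracting their $G$-values gives

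$$|\varphi(a-\theta p)|\,|v^\top\Pi f|\le8\bar G.$$

For one of these two values of $\theta$, we have $|\varphi(a-\theta p)|\ge\bar\varphi/3$. This holds because $\varphi$ is either affine or varies by at most a factor $e$ on the range. Hence $\bar\varphi J(v)\le24\bar G$.

*Case 3: logistic loss with $p>1$.* Put

$$t_i=\min\{p,[a]_++1\}\ge1,\qquad c_i=\sigma(a),\qquad\vartheta=\sigma(a)-\sigma(a-p).$$

Let $U$ be the feasible set in the definition of $H_i$. We prove $\bar G\asymp\vartheta|v^\top x^+|+c_iH_i(v)$, using three estimates:

- (a) $\sigma(a-t)\ge\sigma(a)/4$ for $0\le t\le t_i$;
- (b) $(t/t_i)\,\sigma(a-t)\le\sigma(a)$ for $t_i<t\le p$;
- (c) $\sigma(a)-\sigma(a-t_i)\ge\vartheta/4$.

For (a), use $\sigma(-1)>1/4$ if $a\ge0$, and $\sigma(a-1)\ge\sigma(a)/e$ if $a<0$. Estimates (b) and (c) are trivial if $t_i=p$. Otherwise $t_i=[a]_++1$. Since $\sigma(a)\ge\frac12e^{\min\{a,0\}}$, we then have

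$$\sigma(a-t)\le e^{a-t}\le\frac2e\,\sigma(a)\,e^{-(t-t_i)}.$$

This gives (b), because $t/t_i\le e^{t-t_i}$ for $t\ge t_i$. It gives (c), because $1-2/e>1/4$.

If $t=\hat w^\top f\le t_i$, then $f\in U$. Otherwise $(t_i/t)f\in U$. Thus (9) and (b) imply $\bar G\le\vartheta|v^\top x^+|+c_iH_i(v)$.

Conversely, let $f_0=(t_i/p)\varrho$. The bracket in (10) is at most $\bar G/\sigma(a-t_i)$ in absolute value at both $f_0$ and $f_0/2$. Subtracting twice the second value from the first cancels the term $v^\top f$. Using (8), we obtain

$$\begin{aligned}3\bar G&\ge\sigma(a-t_i)\,\sigma(-a)\,(e^{t_i/2}-1)^2\,|v^\top x^+|\\&=\tanh(t_i/4)\,\big(\sigma(a)-\sigma(a-t_i)\big)\,|v^\top x^+|.\end{aligned}$$

By (c) and $\tanh(1/4)>0.24$, it follows that $\vartheta|v^\top x^+|\le50\bar G$. Now (9) and (a) give $c_i|v^\top f|\le204\bar G$ for every $f\in U$. The set $U$ is closed under setting coordinates to zero. Splitting $f$ according to the signs of $v$ therefore gives $c_iH_i(v)\le408\bar G$. $\blacksquare$

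**Proof of Theorem 3.** By (1), the Hessian of $S_X$ lies between $\lambda I$ and $\kappa\lambda I$. Soft thresholding is nonexpansive, so $T_X$ is $(1-1/\kappa)$-Lipschitz. Its fixed point is $w(X)$. Hence

$$\frac1\kappa\|\hat w-w(X)\|\le\|T_X(\hat w)-\hat w\|\le2\|\hat w-w(X)\|.$$

If $\Gamma\le\hat\Gamma\le C_1\Gamma$, then Algorithm 1 returns a valid ball of radius at most $2C_1\kappa(r^*+\|\hat w-w'\|)$. We achieve $C_1=\sqrt d$ for the elastic net and $C_1=O(1)$ for the $L_2$ penalty, and then account for rounding.

*Elastic net.* Take

$$\hat\Gamma^2=\sum_j\max_X\big(T_X(\hat w)-\hat w\big)_j^2.$$

Then $\Gamma\le\hat\Gamma\le\sqrt d\,\Gamma$. The $j$th coordinate of $T_X(\hat w)-\hat w$ is monotone in $\partial_jS_X(\hat w)$, and the rows vary independently. It therefore suffices to find the extremes of $\ell'(y_i,\hat w^\top x)x_j$ over each row.

For fixed $x_j$, this expression is monotone in $\sum_{l\ne j}\hat w_lx_l$. We may thus put that sum at one of its two endpoints. What remains is a quadratic in $x_j$, or a function $\pm x_j\sigma(t+ax_j)$ with known $t$ and $a$. The latter is stationary only where $1+ax_j+e^{t+ax_j}=0$. This monotone equation has at most one root, which bisection locates.

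*$L_2$ penalty.* Here $\kappa\lambda\Gamma=\max_X\|\nabla P_X(\hat w)\|$. These gradients form the set $\mathcal G=\lambda\hat w+\frac1n\sum_iK_i$. Therefore

$$\kappa\lambda\Gamma\asymp\|\nabla P_{X'}(\hat w)\|+\operatorname{diam}\mathcal G,\qquad n\operatorname{diam}\mathcal G=\max_{\|v\|\le1}\sum_i\operatorname{wid}_i(v).$$

Stack the matrices $Y_i$ of Lemma 4 into $Y$, and put $H=\sum_ic_iH_i$. All terms are nonnegative, so

$$n\operatorname{diam}\mathcal G\asymp\max_{\|v\|\le1}\|Yv\|_1+\max_{\|v\|\le1}H(v). \tag{12}$$

The square of the first maximum equals the maximum of $\xi^\top YY^\top\xi$ over sign vectors $\xi$. By (F3), we can estimate it within a constant factor.

For the second maximum, the greedy solution of the fractional knapsack problem gives

$$H_i(v)=\sum_{j:\,\hat w_j=0}2R_{ij}|v_j|+\int_0^\infty\min\Big\{t_i,\sum_{j:\,|v_j|>\theta|\hat w_j|}2R_{ij}|\hat w_j|\Big\}\,d\theta. \tag{13}$$

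Introduce items $(j,l)$ with $1\le j,l\le d$, where item $(j,l)$ costs $l^2$. For a set $E$ of items, let $v(E)_j$ be the largest $l$ with $(j,l)\in E$, or $0$ if there is none.

Each function $E\mapsto v(E)_j$ is monotone and submodular. For each $\theta$, the inner sum in (13) at $v=v(E)$ is a weighted coverage function of $E$. Its minimum with $t_i$ is again monotone and submodular. Hence $E\mapsto H(v(E))$ is monotone and submodular.

Maximize this function subject to total cost at most $4d^2$. A feasible set has $\|v(E)\|\le2d$. Conversely, if $\|v\|\le1$, then the vector $\lceil d|v|\rceil$ has norm at most $d+\sqrt d\le2d$, so it equals $v(E)$ for a feasible $E$. The function $H$ is positively homogeneous and monotone in $|v|$. The optimum therefore lies between $d$ and $2d$ times $\max_{\|v\|\le1}H(v)$.

By (F4), we can thus also estimate the second maximum in (12) within a constant factor. Combining the estimates and multiplying by a suitable absolute constant gives $\hat\Gamma$.

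*Precision.* The ellipsoid method computes $\hat w$, by strong convexity, and the semidefinite value in time polynomial in the input length and the number of required bits. The same time bound holds for the bisections and square roots.

The case distinctions and the numbers $t_i$ in Lemma 4 involve only rational numbers. The irrational quantities in $Y$, $c_i$ and $\nabla P_{X'}(\hat w)$ are sigmoid values at rational points, and they enter linearly with coefficients of polynomial bit length. Rounding the $c_i$ to nonnegative rationals preserves submodularity.

Polynomially many bits therefore make all errors in the radius, including $2C_1\kappa\|\hat w-w'\|$, sum to at most $\delta/2$. Adding $\delta/2$ to the radius keeps the ball valid and meets Definition 1. $\blacksquare$
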